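\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\PT}{\mathcal{P}^{T}_{\mathrm{LQ}}}
\newcommand{\PI}{\mathcal{P}^{\infty}_{\mathrm{LQ}}}

\title{Optimal Control of the Constrained Scalar-State Stochastic\\ Linear-Quadratic Model: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wu, Gao, Lu and Li on scalar-state stochastic Linear-Quadratic (LQ) control with positive semidefinite weights and the constraint $Hu\le d|x|$. The theorem says that the piecewise linear feedback built from two Riccati equations is optimal, it being understood that the equations are solvable and that the feedback defines a control. We stop each admissible state at its first zero and apply the ordinary It\^o formula once. No viscosity solution, local time or Lagrange multiplier is needed. We also verify the two provisos under standard boundedness and nondegeneracy conditions, and show by examples that neither can be omitted. The infinite-horizon theorem, for constant data, a positive definite weight and bounded finite-horizon values, follows in a few more lines.
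\end{abstract}

\section{Introduction}

This paper concerns the continuous-time stochastic LQ problem in which the state $x$ is scalar and the control obeys $Hu\le d|x|$. Such constraints include polyhedral cones and bounds proportional to the state. The value function is then quadratic on each half-line, but the two quadratics generally differ. It has no second derivative at the origin, and this obstructs the classical verification argument.

The literature deals with the origin in two ways. The first uses viscosity solutions. Li, Zhou and Lim \cite{LZL} took this route for mean-variance portfolio selection without shorting. Wu, Gao, Lu and Li \cite{WGLL} extended it to the constraint above. They prove a state separation theorem from the Karush--Kuhn--Tucker conditions, compare the Riccati equations with the unconstrained one, examine the semijets of the value function at zero, and invoke the verification theorem of \cite{ZYL}. The recent work \cite{WPLW}, on an exploratory version of the model, also uses a viscosity argument at the origin.

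The second way is due to Hu and Zhou \cite{HZ}, who treat cone constraints and random coefficients. They apply Tanaka's formula to $x^+$ and $x^-$, eliminate the local time, and add the expansions of the two quadratic pieces. This is the simplest earlier argument known to us, and the closest to ours. Hu, Shi and Xu \cite{HSX} extend it to homogeneous nonlinear systems. In these models the \emph{optimal} state is known not to cross zero. Czichowsky and Schweizer \cite{CS} show that, in a market with jumps, it can do so and the two equations become coupled. For the infinite horizon with cone constraints, see Chen and Zhou \cite{CZ}.

Both ways follow an \emph{arbitrary} admissible state through the origin. Our observation is that this is unnecessary. When the state first reaches zero, the candidate value is zero and the cost still to be paid is nonnegative, so a lower bound may discard the rest of the path. Before that time the state has a fixed sign, and one smooth quadratic suffices. Stopping at an exit time is a textbook device (see, e.g., \cite{FS}), but we have not seen it used to remove the nonsmoothness of this problem.

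The contribution has three parts. Firstly, we prove the main theorem of \cite{WGLL} (Theorem 2 there, Theorem \ref{thm:finite} here). The whole proof is Lemma \ref{lem:cost} and the two paragraphs after the theorem. Secondly, the statement in \cite{WGLL} takes for granted that the Riccati equations have solutions and that the feedback defines a square integrable control. We make these provisos explicit, prove them for bounded data under the nondegeneracy conditions of Proposition \ref{prop:exist}, and show that they can fail under the assumptions of \cite{WGLL} alone. Thirdly, we deduce the infinite-horizon result (Theorem 3 there, Theorem \ref{thm:infinite} here) under its original boundedness hypothesis.

Section \ref{sec:form} sets up the two problems, and Sections \ref{sec:finite} and \ref{sec:infinite} solve them. Section \ref{sec:examples} contains the examples, and Section \ref{sec:conclusion} comments on the scope of the method.

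\textit{Notation.} A prime denotes transposition, $x^\pm=\max\{\pm x,0\}$, and vector inequalities are componentwise. We write $\succeq 0$ and $\succ0$ for positive semidefinite and positive definite, and $v(\mathcal P)$ for the infimum in a problem $(\mathcal P)$. Throughout, $\eps=+1$ if $x_0\ge0$ and $\eps=-1$ if $x_0<0$; as a subscript, $\eps$ stands for its sign. The letter $c$ denotes a constant that may change from line to line.

\section{Problem Formulation}\label{sec:form}

\subsection{Finite Time Horizon}

Let $W$ be an $m$-dimensional Brownian motion with its augmented filtration. Let $L^2_{\mathcal F}(0,T)$ be the space of progressively measurable $\R^n$-valued processes $u$ with $\E\int_0^T|u|^2dt<\infty$. The state satisfies
\begin{equation}\label{eq:state}
dx=(Ax+B'u)\,dt+(xC+D'u)'\,dW,\qquad x(0)=x_0\in\R,
\end{equation}
where $A(t)\in\R$, $B(t)\in\R^n$, $C(t)\in\R^m$ and $D(t)\in\R^{n\times m}$ are bounded. All data are deterministic and measurable in $t$. For $u\in L^2_{\mathcal F}(0,T)$, equation \eqref{eq:state} has a unique continuous solution, and $\E\sup_{t\le T}x(t)^2<\infty$ (see \cite[Chapter 1]{YZ}). Such a control is \emph{admissible} if, almost surely and for almost every $t$,
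\begin{equation}\label{eq:constraint}
H(t)u(t)\le d(t)|x(t)|,
\end{equation}
where $H(t)\in\R^{k\times n}$ and $d(t)\in\R^k$. Put
\[
\K(t)=\{K\in\R^n: H(t)K\le d(t)\},\qquad
Q(t)=\begin{pmatrix}R(t)&S(t)\\ S(t)'&q(t)\end{pmatrix},
\]
and let $\ell(t,u,x)=u'R(t)u+2xS(t)'u+q(t)x^2$. The problem is
\[
(\PT)\qquad \text{minimize } J(u)=\E\Big[\int_0^T\ell(t,u,x)\,dt+q_Tx(T)^2\Big]\ \text{ over admissible } u.
\]

\begin{assumption}\label{as:finite}
$q_T\ge0$, and $Q(t)\succeq0$ and $\K(t)\ne\emptyset$ for every $t$.
\end{assumption}

This is weaker than the standing assumptions of \cite{WGLL}, which also require $D(t)D(t)'\succ0$ and a point of $\K(t)$ with $H(t)K\le0$.

\subsection{Infinite Time Horizon}

Here all data are constant, and a control is admissible if it lies in $L^2_{\mathcal F}(0,\infty)$ and satisfies \eqref{eq:constraint}. The problem is
\[
(\PI)\qquad \text{minimize } J_\infty(u)=\E\int_0^\infty\ell(u,x)\,dt\ \text{ over admissible } u.
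\]

\begin{assumption}\label{as:infinite}
$Q\succ0$ and $\K\neq\emptyset$.
\end{assumption}

Again, this is weaker than what is assumed in \cite{WGLL}.

\section{Solution Procedure for Problem $(\PT)$}\label{sec:finite}

We first split the cost at the first zero of the state, and then read off the solution. Assumption \ref{as:finite} holds throughout this section.

\subsection{Splitting the Cost at the First Zero}

The drift of $x^2$ under \eqref{eq:state} is
\[
\Gamma(t,u,x)=2x(Ax+B'u)+|xC+D'u|^2 .
\]
Like $\ell$, it is a quadratic form in $(u,x)$. For $K\in\R^n$ and $g\in\R$ define
\begin{align}
\varphi_\pm(t,K,g)&=\ell(t,K,\pm1)+g\,\Gamma(t,K,\pm1)\label{eq:phi}\\
&=q+g(2A+C'C)+K'(R+gDD')K\pm2\big(S+g(B+DC)\big)'K.\notag
\end{align}

\begin{lemma}\label{lem:cost}
Let $G$ be absolutely continuous on $[0,T]$ with $G(T)=q_T$. Let $u$ be admissible with state $x$, and put $\tau=\inf\{t:x(t)=0\}\wedge T$. Then $K:=u/|x|$ belongs to $\K(t)$ for almost every $t<\tau$, and
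\begin{equation}\label{eq:cost}
J(u)=G(0)x_0^2+\E\int_0^\tau x^2\big[\dot G+\varphi_\eps(t,K,G)\big]dt+\Theta(u),
\end{equation}
where
\[
\Theta(u)=\E\Big[\one_{\{\tau<T\}}\Big(\int_\tau^T\ell(t,u,x)\,dt+q_Tx(T)^2\Big)\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
By It\^o's formula,
\[
d(Gx^2)=\big[\dot Gx^2+G\,\Gamma(t,u,x)\big]dt+2Gx\,(xC+D'u)'dW.
\]
Since $\E\sup x^2<\infty$ and $u\in L^2_{\mathcal F}(0,T)$, the drift is integrable. For the same reason $\E(\int_0^Tx^2|xC+D'u|^2dt)^{1/2}<\infty$, so the stochastic integral is a martingale by the Burkholder--Davis--Gundy inequality. Moreover $G(\tau)x(\tau)^2=\one_{\{\tau=T\}}q_Tx(T)^2$, because $x(\tau)=0$ when $\tau<T$. Hence
\[
J(u)=\E\Big[\int_0^\tau\ell\,dt+G(\tau)x(\tau)^2\Big]+\Theta(u)
=G(0)x_0^2+\E\int_0^\tau\big[\dot Gx^2+\ell+G\,\Gamma\big]dt+\Theta(u),
\]
where $+\infty$ is allowed on both sides. For $t<\tau$ the continuous path $x$ has sign $\eps$, so $(u,x)=|x|\,(K,\eps)$. Thus \eqref{eq:constraint} reads $K\in\K(t)$, and $\ell+G\,\Gamma=x^2\varphi_\eps(t,K,G)$.
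\end{proof}

\subsection{Solution of Problem $(\PT)$}

Formula \eqref{eq:cost} suggests the Riccati equations
\begin{equation}\label{eq:riccati}
-\dot G_\pm(t)=\min_{K\in\K(t)}\varphi_\pm\big(t,K,G_\pm(t)\big),\qquad G_\pm(T)=q_T .
\end{equation}
A \emph{solution} is an absolutely continuous function satisfying \eqref{eq:riccati} almost everywhere. A \emph{gain} is a measurable function $K_\pm(t)$ that attains the minimum for almost every $t$. By \eqref{eq:phi}, these are the objects $\hat G=G_+$, $\bar G=G_-$, $\hat K^*=K_+$ and $\bar K^*=K_-$ of \cite{WGLL}. The associated feedback is
\begin{equation}\label{eq:feedback}
u^*(t)=K_+(t)\,x(t)^++K_-(t)\,x(t)^- .
\end{equation}
We call it \emph{well defined} if the closed-loop equation \eqref{eq:state}, \eqref{eq:feedback} has exactly one solution $x^*$ with $u^*\in L^2_{\mathcal F}(0,T)$.

\begin{theorem}\label{thm:finite}
Let Assumption \ref{as:finite} hold and let $G_\pm$ solve \eqref{eq:riccati}. Then every admissible control satisfies $J(u)\ge G_\eps(0)x_0^2$. If $K_\pm$ are gains and the feedback \eqref{eq:feedback} is well defined, then it is optimal and
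\begin{equation}\label{eq:value}
v(\PT)=x_0^2\big(G_+(0)\one_{\{x_0\ge0\}}+G_-(0)\one_{\{x_0<0\}}\big).
\end{equation}
\end{theorem}

\begin{proof}
Take $G=G_\eps$ in Lemma \ref{lem:cost}. By \eqref{eq:riccati} the bracket in \eqref{eq:cost} is nonnegative, so $J(u)\ge G_\eps(0)x_0^2$.

The feedback is admissible, since $K_\pm(t)\in\K(t)$. It has $K=K_\eps$ before $\tau$, so the bracket vanishes. The closed-loop coefficients are zero at $x=0$, so $x^*(\cdot\wedge\tau)$ also solves the closed-loop equation and, by uniqueness, equals $x^*$. Thus $x^*$ and $u^*$ vanish after $\tau$, which gives $\Theta(u^*)=0$ and $J(u^*)=G_\eps(0)x_0^2$.
\end{proof}

This completes the proof of the main theorem. The sign of $G_\pm$ and the invertibility of $R+G_\pm DD'$ played no role. The identity \eqref{eq:cost} also gives a converse: whenever \eqref{eq:value} holds, every optimal control satisfies
\begin{equation}\label{eq:necessary}
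u(t)/|x(t)|\in\arg\min_{K\in\K(t)}\varphi_\eps\big(t,K,G_\eps(t)\big)\quad\text{for almost every }t<\tau .
\end{equation}

\subsection{Existence of Solutions and of the Feedback}

This subsection is not used in the proofs of the two theorems, apart from the formula \eqref{eq:moment} below. It supplies the existence statements that \cite{WGLL} leaves implicit.

\emph{The feedback is well defined whenever the gains are square integrable on $[0,T]$.} Indeed, the closed-loop coefficients are then Lipschitz in $x$ with a square integrable constant, so the solution is unique. It is the geometric Brownian motion
\[
x^*(t)=x_0\exp\Big(\int_0^t\big(a-\tfrac12|b|^2\big)ds+\int_0^tb'dW\Big),\qquad a=A+\eps B'K_\eps,\quad b=C+\eps D'K_\eps,
\]
which keeps the sign of $x_0$. Since $2a+|b|^2=\Gamma(t,K_\eps,\eps)$,
\begin{equation}\label{eq:moment}
\E\,x^*(t)^2=x_0^2\exp\int_0^t\Gamma\big(s,K_\eps(s),\eps\big)ds .
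\end{equation}
This is bounded on $[0,T]$, so $u^*=K_\eps|x^*|$ lies in $L^2_{\mathcal F}(0,T)$.

We next produce bounded gains. We use truncation and a priori bounds, the usual method for such equations \cite{HZ,HSX}. Cases (a) and (b) correspond to the standard and singular cases of \cite{HZ}.

\begin{proposition}\label{prop:exist}
Suppose that $Q$ is bounded and that there is a bounded measurable $K^0(t)\in\K(t)$. Fix a sign $\eps$, and assume one of the following for some $\delta>0$ and all $t$:
\begin{itemize}
\item[(a)] $R\succeq\delta I$;
\item[(b)] $DD'\succeq\delta I$ and $q_T>0$;
\item[(c)] $DD'\succeq\delta I$ and $K^0(t)$ minimizes $\ell(t,\cdot,\eps)$ over $\K(t)$.
\end{itemize}
Then equation \eqref{eq:riccati} of sign $\eps$ has a nonnegative solution with a bounded gain.
\end{proposition}

\begin{proof}
For $\rho\ge\sup|K^0|$, replace $\K(t)$ in \eqref{eq:riccati} by $\K(t)\cap\{|K|\le\rho\}$. A function that is measurable in $t$ and continuous in $K$ has a measurable minimum and a measurable minimizer over a measurable family of nonempty compact sets \cite[Theorem 18.19]{AB}. The right-hand side is now uniformly Lipschitz in $G$ and bounded at $G=0$. So the truncated equation has a solution $G$, with a gain $K^\rho$.

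Below, $c$ does not depend on $\rho$. From $-\dot G=\ell(t,K^\rho,\eps)+G\,\Gamma(t,K^\rho,\eps)$ and $\ell\ge0$ we get
\[
G(t)\ge q_T\exp\int_t^T\Gamma(s,K^\rho,\eps)\,ds\ge0 .
\]
From $-\dot G\le\varphi_\eps(t,K^0,G)\le c(1+G)$ we get $G\le c$.

We claim that every $K\in\K(t)$ with $\varphi_\eps(t,K,G)<\varphi_\eps(t,K^0,G)$ satisfies $|K|\le c$. In case (a) this holds because $R+GDD'\succeq\delta I$ and all coefficients in \eqref{eq:phi} are bounded. In cases (b) and (c) we have
\begin{equation}\label{eq:coercive}
\Gamma(t,K,\eps)\ge\tfrac{\delta}{2}|K|^2-c .
\end{equation}
In case (b) this gives $G\ge q_Te^{-cT}$, so $R+GDD'$ is again uniformly positive definite. In case (c) the strict inequality forces $\Gamma(t,K,\eps)<\Gamma(t,K^0,\eps)\le c$, and \eqref{eq:coercive} bounds $K$. This proves the claim. For large $\rho$, the truncation therefore does not change the minimum.
\end{proof}

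The Frank--Wolfe theorem \cite{FW} states that a quadratic function bounded below on a nonempty polyhedron attains its infimum there. Hence case (c) covers \emph{all} constant data with $DD'\succ0$, even if $R$ is singular and $q_T=0$.

For time-varying data with singular weights, an optimal control may fail to exist (Example \ref{ex:noopt}). The value formula still survives.

\begin{proposition}\label{prop:value}
Suppose that $Q$ is bounded, that there is a bounded measurable $K^0(t)\in\K(t)$, and that $DD'\succeq\delta I$ for some $\delta>0$. Then \eqref{eq:riccati} has solutions, with gains, for which \eqref{eq:value} holds. Every optimal control then satisfies \eqref{eq:necessary}.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:exist}(b) and Theorem \ref{thm:finite}, only $q_T=0$ remains. Fix a sign $\eps$, and let $G^\eta$ be the solution from Proposition \ref{prop:exist}(b) with terminal weight $\eta>0$. By Theorem \ref{thm:finite}, $G^\eta(t)$ is the optimal value on $[t,T]$ from the state $\eps$ with that weight. Interchanging the infima over $\eta$ and $u$ shows that, as $\eta\downarrow0$, it decreases to the optimal value $G(t)$ with terminal weight $0$.

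Let $h(t,g)=\inf_{K\in\K(t)}\varphi_\eps(t,K,g)$ for $g\ge0$. By \eqref{eq:coercive} we may choose $c$ with $\Gamma+c\ge0$. Interchanging infima in $h(t,g)+cg=\inf_K[\ell+g(\Gamma+c)]$ gives $h(t,G^\eta(t))\to h(t,G(t))$. Since $|h(t,g)|\le c(1+g)$, dominated convergence yields $G(t)=\int_t^Th(s,G(s))\,ds$. The infimum is attained by the Frank--Wolfe theorem. To obtain a gain, use at each $t$ the measurable minimizer over the smallest ball of integer radius $\rho\ge\sup|K^0|$ that contains a minimizer.
\end{proof}

\section{Optimal Solution for Problem $(\PI)$}\label{sec:infinite}

Under Assumption \ref{as:infinite}, $R+gDD'\succ0$ for $g$ in an open interval containing $[0,\infty)$. On this interval the minimum
\[
h_\pm(g)=\min_{K\in\K}\varphi_\pm(K,g)
\]
is attained at a unique point. The function $h_\pm$ is concave, hence locally Lipschitz. Also $h_\pm(0)>0$ because $Q\succ0$, and $h_\pm(g)\le c(1+g)$ for $g\ge0$. Therefore
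\[
\dot y_\pm=h_\pm(y_\pm),\qquad y_\pm(0)=0,
\]
has a unique solution on $[0,\infty)$, which is increasing and never reaches a zero of $h_\pm$. The solution of \eqref{eq:riccati} with horizon $T$ and $q_T=0$ is $G_\pm(t;T)=y_\pm(T-t)$.

\begin{theorem}\label{thm:infinite}
Let Assumption \ref{as:infinite} hold, and suppose that $G_\pm(0;T)$ are bounded in $T$. Then the limits $G^*_\pm=\lim_{T\to\infty}G_\pm(0;T)$ exist, are positive, and satisfy $h_\pm(G^*_\pm)=0$. Let $K^*_\pm$ minimize $\varphi_\pm(\cdot,G^*_\pm)$ over $\K$. Then $u^*=K^*_+x^++K^*_-x^-$ is optimal for $(\PI)$,
\[
v(\PI)=x_0^2\big(G^*_+\one_{\{x_0\ge0\}}+G^*_-\one_{\{x_0<0\}}\big),
\]
and the optimal state satisfies $\E\,x^*(t)^2\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
The bounded increasing function $y_\pm$ has a limit $G^*_\pm>0$. Then $\dot y_\pm\to h_\pm(G^*_\pm)$, so this number is zero. For admissible $u$, Theorem \ref{thm:finite} and $\ell\ge0$ give $J_\infty(u)\ge y_\eps(T)x_0^2$ for all $T$. Hence $J_\infty(u)\ge G^*_\eps x_0^2$.

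Put $\gamma=\Gamma(K^*_\eps,\eps)$. The equation $h_\eps(G^*_\eps)=0$ says that $-\gamma G^*_\eps=\ell(K^*_\eps,\eps)>0$, so $\gamma<0$. By \eqref{eq:moment}, $\E\,x^*(t)^2=x_0^2e^{\gamma t}\to0$. Thus $u^*$ is admissible, and
\[
J_\infty(u^*)=\ell(K^*_\eps,\eps)\,x_0^2\int_0^\infty e^{\gamma t}dt=G^*_\eps x_0^2 .\qedhere
\]
\end{proof}

The boundedness hypothesis is easy to test. If some $K\in\K$ has $\Gamma(K,\pm1)<0$, then $h_\pm$ is nonpositive at $\ell(K,\pm1)/|\Gamma(K,\pm1)|$, so this ratio bounds $y_\pm$. Conversely, if $y_\pm$ is bounded, the proof shows that $K^*_\pm$ is such a point and that its ratio equals $G^*_\pm$. So $G_\pm(0;T)$ is bounded exactly when such a $K$ exists, and $G^*_\pm$ is the least of these ratios. For cones, compare the stabilizability criteria of \cite{CZ}.

\section{Illustrative Examples}\label{sec:examples}

The two examples show that the provisos of Theorem \ref{thm:finite} cannot be removed. Both satisfy all standing assumptions of \cite{WGLL}. In both, $n=m=k=1$, $A=C=0$, $H=d=0$, $x_0=1$ and $s=T-t$.

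\begin{example}[The Riccati equation has no solution]
Let $B=1$, $Q=0$, $q_T=1$, $D(t)=\sqrt s$ for $t<T$, and $D(T)=1$. Then $\varphi_+=g(2K+sK^2)$. A solution would be positive near $T$ and would satisfy $\dot G_+=G_+/s$ there. So $G_+$ would be a constant multiple of $1/s$, which is incompatible with $G_+(T)=1$.
\end{example}

\begin{example}[No optimal control exists]\label{ex:noopt}
Let $B=0$, $D=1$, $q_T=0$ and $\ell=(\sqrt s\,u+\sqrt2\,x)^2$. For $s>0$ and $g\ge0$,
\[
\min_K\varphi_+(t,K,g)=\frac{2g}{s+g},\qquad\text{attained only at } K=-\frac{\sqrt{2s}}{s+g}.
\]
Both $G_+=0$ and $G_+=s$ solve \eqref{eq:riccati}. The second gives $v(\PT)\ge T$ by Theorem \ref{thm:finite}, so \eqref{eq:value} is false for the first.

The gain of $G_+=s$ is $K_+=-1/\sqrt{2s}$, and under it $\E\,x(t)^2=\sqrt{T/s}$ by \eqref{eq:moment}. Use this gain up to time $T-\eta$ and $u=0$ afterwards. The bracket in \eqref{eq:cost} is $0$ before $T-\eta$ and $1$ after it, so the cost is $T+\sqrt{T\eta}$. Hence $v(\PT)=T$.

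By \eqref{eq:necessary}, an optimal control would use $K_+$ up to $\tau$. Its state would be a geometric Brownian motion on each interval $[0,T-\eta]$, so $\tau=T$. But then
\[
\E\int_0^Tu^2dt=\int_0^T\frac{1}{2s}\sqrt{\frac Ts}\,ds=\infty ,
\]
so the control would not be admissible.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The finite-horizon theorem of \cite{WGLL} follows from one It\^o identity, stopped at the first zero of the state. The infinite-horizon theorem then reduces to a scalar autonomous differential equation. The identity relies on three features of the model: the paths are continuous, the constraint and the dynamics are homogeneous, and the cost is nonnegative. It does not settle problems with indefinite weights, where the discarded cost may be negative, or with jumps, where the state can change sign without visiting zero. For those, the methods of \cite{HZ,CZ,CS} remain the appropriate ones.

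\begin{thebibliography}{99}

\bibitem{AB} C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}. Springer, 3rd edition, 2006.

\bibitem{CZ} X.~Chen and X.~Y. Zhou. Stochastic linear-quadratic control with conic control constraints on an infinite time horizon. \emph{SIAM J. Control Optim.}, 43(3):1120--1150, 2004.

\bibitem{CS} C.~Czichowsky and M.~Schweizer. Cone-constrained continuous-time Markowitz problems. \emph{Ann. Appl. Probab.}, 23(2):764--810, 2013.

\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, 2nd edition, 2006.

\bibitem{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3:95--110, 1956.

\bibitem{HSX} Y.~Hu, X.~Shi, and Z.~Q. Xu. Optimal control of stochastic homogenous systems. arXiv:2507.21576, 2025.

\bibitem{HZ} Y.~Hu and X.~Y. Zhou. Constrained stochastic LQ control with random coefficients, and application to portfolio selection. \emph{SIAM J. Control Optim.}, 44(2):444--466, 2005.

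\bibitem{LZL} X.~Li, X.~Y. Zhou, and A.~E.~B. Lim. Dynamic mean-variance portfolio selection with no-shorting constraints. \emph{SIAM J. Control Optim.}, 40(5):1540--1555, 2002.

\bibitem{WGLL} W.~Wu, J.~Gao, J.~Lu, and X.~Li. Optimal control of constrained stochastic linear-quadratic model with applications. arXiv:1806.03624, 2018. See also, by the same authors, On continuous-time constrained stochastic linear-quadratic control, \emph{Automatica}, 114:108809, 2020. Theorem numbers and all comparisons above refer to the arXiv text.

\bibitem{WPLW} W.~Wu, Q.~Pan, X.~Li, and P.~Wu. Reinforcement learning for constrained stochastic linear-quadratic control in continuous time. arXiv:2610.34995, 2026.

\bibitem{YZ} J.~Yong and X.~Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.

\bibitem{ZYL} X.~Y. Zhou, J.~Yong, and X.~Li. Stochastic verification theorems within the framework of viscosity solutions. \emph{SIAM J. Control Optim.}, 35(1):243--253, 1997.

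\end{thebibliography}

\end{document}
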